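\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\Crit}{\mathsf{Crit}}
\newcommand{\Sing}{\mathsf{Sing}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\eps}{\varepsilon}

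\title{Modified Polar Varieties and a Real B\'ezout Theorem\\ for Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a real polynomial in $n$ variables and let $V$ be a smooth algebraic
set defined over $\R$, on no component of which $f$ is constant. In order to
find a minimizer of $f$ on $V\cap\R^n$, Greuet and Safey El Din intersect the
critical locus of $f$ with a sequence of polar curves. We ask which other real
critical points are detected by the resulting finite set. We prove that in
generic coordinates it meets \emph{every} connected component of the real
critical locus, including those that no real branch of the polar curves reaches.

The same argument yields a B\'ezout theorem over the reals. The real critical
locus of \emph{any} polynomial of degree $D\geq2$ on $\R^n$ has at most
$(D-1)^n$ connected components, whatever the dimension of the complex critical
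locus. This is sharp, it improves the Milnor--Thom bound by an exponential
factor, and it fails for systems that are not gradients. Under smooth equality
constraints, the number of components is at most the algebraic degree of a
generic problem with the same degrees.

The proofs combine A'Campo's theorem on the monodromy with complex conjugation.
\end{abstract}

\section{Introduction}

Let $f,f_1,\dots,f_s$ be real polynomials in $\X=X_1,\dots,X_n$, put
$\F=(f_1,\dots,f_s)$, and let $V\subset\C^n$ be the zero set of $\F$. We study
the real points of the critical locus $\Crit(f,V)$ when nothing is assumed on
$f$. This locus may then be singular and of any dimension. In particular, an
isolated real critical point may lie on a curve or a surface of complex ones. We
want to find a point in each connected component of $\Crit(f,V)\cap\R^n$, and to
know how many components there can be.

\paragraph{Motivation and prior work.}
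The optimization algorithm of Greuet and Safey El Din \cite{GS14} returns a
minimizer even when there are infinitely many. It does so by replacing
$\Crit(f,V)$ with a finite subset $\sP(f,\F)$, made of the points where certain
curves, the modified polar curves, run into the critical locus. The relevant
statement is \cite[Proposition 5.3]{GS14}. It concerns critical \emph{values}.
Its proof deforms real level sets and ends by using that the value is a local
extremum, which is the only case needed for optimization.

It is natural to ask how much of the real critical locus is seen by
$\sP(f,\F)$. There is reason to expect that parts of it are missed. A strict
local minimum survives every small real perturbation of $f$; stability of this
kind underlies the deformation methods of optimization (see e.g.\
\cite{JPT13}). A degenerate critical point that is not an extremum can
disappear under such a perturbation, and no real branch of a generic polar curve
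need reach it (Example~\ref{ex:invisible}). A complex critical point that is
not isolated can disappear as well, as $X_1^2+\eps X_2$ shows. So neither real
nor complex stability applies to a point that is isolated only among the real
critical points.

Counting meets the same obstacle. If $f$ has degree $D$ and $V=\C^n$, B\'ezout's
theorem bounds the number of isolated \emph{complex} critical points by
$(D-1)^n$. Its analogues are the algebraic degree of polynomial optimization
\cite{NR09}, the Euclidean distance degree \cite{DHOST16} and the number of
eigenvectors of a tensor \cite{CS13}. They concern generic data, or data with
finitely many complex critical points. For arbitrary $f$, the best explicit
bound we know on the number of real components is the one of Milnor and Thom
\cite{Mi64,Th65}, namely
\[(D-1)(2D-3)^{n-1}.\]
It is refined in \cite{BLR91} for systems with few equations compared with $n$.
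The bounds of \cite{BB16,LS24} apply in broader settings but involve constants
depending on $n$. Some loss is unavoidable for general systems: at most $n$
cubic equations in $n$ unknowns can have exponentially many times more than
$3^n$ isolated real solutions (Example~\ref{ex:nongradient}).

On the complex side, Maxim, Rodriguez and Wang \cite{MRW22} describe the limits
of the critical points of $f-t\ell$, for a generic linear form $\ell$, by means
of vanishing cycles. The work closest to ours is that of Massey \cite{Ma06}. He
uses a theorem of A'Campo \cite{AC73} to bound L\^e numbers from below in terms
of Euler characteristics of complex links of the critical locus. The complex
step of our proof is his idea. Comparing real and complex Euler characteristics
modulo $2$ is also classical; see Sullivan \cite{Su71} and, in connection with
monodromy, McCrory and Parusi\'nski \cite{MP97}. Real polar curves of
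non-isolated singularities are studied in \cite{Du19}, for the purpose of
describing real Milnor fibres. To our knowledge, the sampling theorem and the
bounds below are new.

\paragraph{Main results.}
We keep the regularity assumptions of \cite{GS14}, which allow $V$ finitely many
singular points. We prove that, in generic coordinates, $\sP(f,\F)$ meets every
connected component of $\Crit(f,V)\cap\R^n$, with two harmless exceptions: the
components containing a singular point of $V$, and those that are whole
components of $V\cap\R^n$ (Theorem~\ref{thm:sample}). Hence the objects built in
\cite{GS14} to locate one minimizer sample the entire real critical locus.

We then bound the number $b_0$ of connected components. For every real
polynomial $f$ of degree at most $D$, with $D\geq2$,
\[b_0\bigl(\{x\in\R^n\mid\nabla f(x)=0\}\bigr)\leq(D-1)^n.\]
The bound is attained for all $n$ and $D$. It is smaller than the Milnor--Thom
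bound by the factor $(2-\frac1{D-1})^{n-1}$. For $D\geq3$, equality forces all
the complex critical points to be real and nondegenerate
(Theorem~\ref{thm:size}).

More generally, suppose that $\deg f_j\leq D_j$ and that the Jacobian matrix of
$\F$ has rank $s<n$ at the real points of $V$. Then the real critical points of
$f$ on $V$ form at most
\begin{equation}\label{eq:Delta}
\Delta=D_1\cdots D_s\sum_{a_0+\dots+a_s=n-s}
(D-1)^{a_0}(D_1-1)^{a_1}\cdots(D_s-1)^{a_s}
\end{equation}
connected components (Theorem~\ref{thm:bezout}). This is the number of complex
critical points of a generic problem \cite{NR09}. In these bounds, a component
that is a smooth manifold may even be counted with the sum of its Betti numbers.
Similar statements hold for the Euclidean distance degree with an arbitrary data
point, and for the eigenvectors of an arbitrary real symmetric tensor.

These results come from one local fact (Theorem~\ref{thm:key}): a local extremum
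of a generic function $g$ on the real critical locus of $f$ lies on the
\emph{complex} polar curve of $f$ and $g$. In particular, a small generic
perturbation of $f$ can make an isolated real critical point complex, but cannot
remove it.

\paragraph{Plan of the paper.}
Section~\ref{sec:notations} fixes the notation and proves two elementary lemmas.
Section~\ref{sec:algo} states the sampling theorem and the procedure it
justifies. In Section~\ref{sec:correct} we derive this theorem from the local
fact, whose proof is deferred to Section~\ref{sec:key}. The bounds are obtained
in Section~\ref{sec:bounds}, and Section~\ref{sec:examples} gives examples.

\section{Notations and Basic Definitions}\label{sec:notations}

\subsection{Standard notions}

\paragraph{Algebraic and semi-algebraic sets.}
We refer to \cite{BPR06} for semi-algebraic geometry. Irreducible components are
taken over $\C$, and the empty set has negative dimension. The Zariski and
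Euclidean closures of a constructible set $Y$ agree and are written
$\overline Y$. The closed Hermitian ball of centre $x$ and radius $r$ in $\C^n$
is $B_r(x)$. We write $\chi$ for the Euler characteristic with compact supports.
It is additive on semi-algebraic sets and is the usual one on compact sets.

``Almost all'' refers to Lebesgue measure on a real affine space. A property
that holds on a non-empty Zariski open subset of the complexification holds at
almost all real points. The phrase ``for $0<\delta\ll r\ll1$'' means: for all
small enough $r>0$ and, given $r$, for all small enough $\delta>0$.

\paragraph{Critical points and polar sets.}
A \emph{smooth real variety} is a smooth, equidimensional, Zariski locally
closed set $M\subset\C^n$ of positive dimension that is stable under complex
conjugation. Its irreducible components are pairwise disjoint. For a polynomial
$g$ and $y\in M$, we view $dg(y)$ as a linear form on $T_yM$. For
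$f,g\in\R[\X]$ we put
\begin{align*}
\Sigma(f,M)&=\{y\in M\mid df(y)=0\},\\
\Gamma(f,g,M)&=\{y\in M\setminus\Sigma(f,M)\mid dg(y)\in\C\,df(y)\}.
\end{align*}
By Sard's theorem, $f$ takes finitely many values on $\Sigma(f,M)$.

\paragraph{Change of coordinates.}
For $\A\in\GL_n(\R)$ we put $f^\A=f(\A\X)$ and
$\F^\A=(f_1^\A,\dots,f_s^\A)$. The zero set of $\F^\A$ is $V^\A=\A^{-1}V$.

\subsection{Definitions}

\paragraph{Assumptions of regularity.}
As in \cite{GS14}, $\F$ \emph{satisfies $\mathbf R$} if it generates a radical
ideal, $V$ is equidimensional of dimension $d>0$, and the singular locus
$\Sing(V)$ is finite. The empty family, for which $V=\C^n$, is allowed. The set
$\Crit(f,V)$ is defined in $V$ by the minors of size $n-d+1$ of the Jacobian
matrix of $(f,\F)$. Thus
\[\Crit(f,V)=\Sing(V)\cup\Sigma\bigl(f,V\setminus\Sing(V)\bigr).\]

\paragraph{Modified polar varieties.}
The following objects are taken from \cite[Definition 2.1]{GS14}.

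\begin{definition}
For $1\leq i\leq d$, let $\sC(f,\F,i)$ be the subset of $V$ defined by
$X_1=\dots=X_{i-1}=0$ and by the minors of size $n-d+1$ of the Jacobian matrix
of $(f,\F)$ with respect to $X_{i+1},\dots,X_n$. Put
\[\sP(f,\F,i)=\overline{\sC(f,\F,i)\setminus\Crit(f,V)}\cap\Crit(f,V),
\qquad \sP(f,\F)=\bigcup_{i=1}^d\sP(f,\F,i).\]
\end{definition}

For $i=d$ there are no such minors. For this index, \cite{GS14} takes
$\sP(f,\F,d)$ to be all of $\sC(f,\F,d)$. We use the same formula for every
index, which gives a smaller set.

At a regular point $y$ of $V$, the kernel of the truncated Jacobian matrix is
identified with the common kernel of $df(y),dX_1,\dots,dX_i$ in $T_yV$. Hence,
for such a point,
\begin{equation}\label{eq:C}
y\in\sC(f,\F,i)\iff
\begin{cases}
y_1=\dots=y_{i-1}=0,\\
df(y),dX_1,\dots,dX_i\text{ are linearly dependent on }T_yV.
\end{cases}
\end{equation}

\paragraph{Spanning families.}
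Let $\cG\subset\R[\X]$ be a real affine subspace of finite dimension, with
complexification $\cG_\C$. We call $\cG$ \emph{spanning} on $M$ if, for every
$y\in M$, the affine map $\cG_\C\to T_y^*M$, $g\mapsto dg(y)$, is onto. The
linear forms are spanning on every $M$. So are the polynomials
$X_1^2+\dots+X_n^2+\ell$, where $\ell$ runs over the linear forms.

\subsection{Some useful properties}

\begin{definition}\label{def:even}
Let $S\subset\R^n$ be a locally closed semi-algebraic set and $g\in\R[\X]$. A
point $x\in S$ is an \emph{even point of $g$ on $S$} if, for one choice of
sign, the set
\[S\cap B_r(x)\cap g^{-1}\bigl(g(x)\pm\delta\bigr)\]
has even Euler characteristic for $0<\delta\ll r\ll1$.
\end{definition}

\begin{lemma}\label{lem:even}
The point $x$ is even in each of the following cases.
\begin{enumerate}
\item It is a local minimizer or maximizer of $g$ on $S$.
\item The set $S$ is a $C^\infty$ submanifold near $x$, and $x$ is a
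nondegenerate critical point of $g_{|S}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, one of the two sets in Definition~\ref{def:even} is empty.

In the second case, dilate by $1/r$ about $x$. As $r\to0$, the set
$S\cap B_r(x)$ and the function $(g-g(x))/r^2$ converge smoothly to the unit
ball of $T_xS$ and to a nondegenerate quadratic form $Q$. The levels of $Q$
close to $0$ are transverse to the unit sphere. By Ehresmann's theorem, for
$0<\delta\ll r\ll1$ the set at level $g(x)-\delta$ is therefore diffeomorphic to
the part of a small negative level of $Q$ that lies in the unit ball. This part
is empty or has the homotopy type of a sphere, so its Euler characteristic is
$0$ or $2$.
\end{proof}

The next lemma is a simple form of the closedness property of generic
projections used in \cite{SS03}.

\begin{lemma}\label{lem:linear}
Let $Z\subset\R^n$ be closed and non-empty. For almost all linear forms $\ell$,
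if $\ell$ is bounded below (resp.\ above) on $Z$, then it has a minimum (resp.\
maximum) on $Z$.
\end{lemma}

\begin{proof}
The forms bounded below on $Z$ make up a convex set, whose boundary has measure
zero. If $\ell$ is interior to this set, there are $\eta,c>0$ such that
$\ell\pm\eta X_j\geq-c$ on $Z$ for all $j$. Then $\eta|X_j|\leq\ell+c$ on $Z$, so
the sublevel sets of $\ell_{|Z}$ are compact. For maxima, use $-\ell$.
\end{proof}

\section{Algorithm}\label{sec:algo}

\subsection{Outline}

The question of the introduction is answered as follows.

\begin{theorem}\label{thm:sample}
Let $f\in\R[\X]$ and let $\F\subset\R[\X]$ satisfy $\mathbf R$. There is a
non-empty Zariski open set $\mathscr O\subset\GL_n(\C)$ such that, for every
real $\A\in\mathscr O$, the set $\sP(f^\A,\F^\A)$ is finite and every connected
component $Z$ of $\Crit(f^\A,V^\A)\cap\R^n$ satisfies one of the following:
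\begin{enumerate}
\item $Z$ meets $\sP(f^\A,\F^\A)$;
\item $Z$ meets $\Sing(V^\A)$;
\item $Z$ is a connected component of $V^\A\cap\R^n$.
\end{enumerate}
\end{theorem}

The last two cases are covered by finite sets that do not depend on $f$. The
first is $\Sing(V^\A)$. The second is any finite set $\sS(\F^\A)$ meeting all
the connected components of $V^\A\cap\R^n$.

\subsection{Main Algorithm}

The input consists of $f$ and $\F$ with rational coefficients, where $\F$
satisfies $\mathbf R$. Finite sets are encoded by rational parametrizations and
isolating intervals, as in \cite[Section 3.2]{GS14}.

\medskip\hrule\smallskip
\noindent$\mathsf{RealCriticalPoints}(f,\F)$
\begin{itemize}
\item draw $\A\in\GL_n(\Q)$ at random;
\item $E\leftarrow\sP(f^\A,\F^\A)\cup\Sing(V^\A)\cup\sS(\F^\A)$;
\item return the points $\A x$, for $x\in E\cap\Crit(f^\A,V^\A)\cap\R^n$.
\end{itemize}
\hrule\medskip

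When $\A\in\mathscr O$, the output is a finite subset of $\Crit(f,V)\cap\R^n$
that meets all its connected components. It contains every isolated real
critical point. Since $f$ is constant on each component, the image of the output
under $f$ is exactly $f(\Crit(f,V)\cap\R^n)$. The computation of $\sP$ and $\sS$
is already part of the routine \textsf{SetContainingLocalExtrema} of
\cite{GS14}, and its cost is analysed there. Our contribution is the guarantee
on the output.

\section{Proof of correctness}\label{sec:correct}

This section relies on the following theorem, which is established in
Section~\ref{sec:key}.

\begin{theorem}\label{thm:key}
Let $M$ be a smooth real variety, let $f\in\R[\X]$ be non-constant on each
irreducible component of $M$, and let $\cG$ be spanning on $M$. For almost all
$g\in\cG$, every even point $x$ of $g$ on $\Sigma(f,M)\cap\R^n$ satisfies
\[dg(x)\neq0\qquad\text{and}\qquad x\in\overline{\Gamma(f,g,M)}.\]
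\end{theorem}

It is convenient to keep $V$ fixed and to move the coordinates. Let
$\ell_1,\dots,\ell_n$ be the linear forms given by the rows of $\A^{-1}$, and put
\[H_i=\{\ell_1=\dots=\ell_{i-1}=0\},\qquad
\sC_i=\A\,\sC(f^\A,\F^\A,i),\qquad \sP_i=\A\,\sP(f^\A,\F^\A,i).\]
Then $\sC_i$ is described by \eqref{eq:C} with $\ell_j$ in place of $X_j$, and
$\sP_i=\overline{\sC_i\setminus\Crit(f,V)}\cap\Crit(f,V)$.

\subsection{Finiteness}

Finiteness is asserted in the proof of \cite[Proposition 4.4]{GS14}. We give a
direct argument.

\begin{proposition}\label{prop:finite}
For almost all $(\ell_1,\dots,\ell_n)$, the sets $\sP_1,\dots,\sP_d$ are finite.
\end{proposition}

\begin{proof}
Fix $i$ and a point $y\neq0$ of $V\setminus\Crit(f,V)$. Let $K\subset T_yV$ be
the kernel of $df(y)$; it has dimension $d-1$. We have $y\in\sC_i$ if and only
if $\ell_1,\dots,\ell_{i-1}$ vanish at $y$ and the restrictions of
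$\ell_1,\dots,\ell_i$ to $K$ are linearly dependent.

The first condition defines a linear subspace of codimension $i-1$ in the space
$\C^{n^2}$ of complex tuples. On this subspace, the restrictions of
$\ell_1,\dots,\ell_{i-1}$ range independently over a subspace of $K^*$ of
dimension at least $d-2$, and that of $\ell_i$ ranges over $K^*$. Dependence
means that the restriction of some $\ell_j$ is a combination of the preceding
ones. For $j<i$ this has codimension at least $(d-2)-(j-1)\geq d-i$. For $j=i$
it has codimension at least $(d-1)-(i-1)=d-i$.

So the tuples with $y\in\sC_i$ have codimension at least $d-1$ in $\C^{n^2}$.
Letting $y$ vary gives an incidence set of dimension at most $n^2+1$. For a
generic tuple, the constructible set $Y=\sC_i\setminus\Crit(f,V)$ thus has
dimension at most $1$. Hence $\sP_i\subset\overline Y\setminus Y$ is finite.
\end{proof}

\subsection{Meeting the connected components}

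Let $M$ be the union of the irreducible components of $V\setminus\Sing(V)$ on
which $f$ is not constant, with the origin removed. Put $\Sigma=\Sigma(f,M)$, so
that $\dim\Sigma\leq d-1$. Let $M_i=M\cap H_i$, and let $M_i'$ be the union of
the irreducible components of $M_i$ on which $f$ is not constant. For
$1\leq i\leq d$, consider the following conditions.
\begin{itemize}
\item[(a$_i$)] The hyperplane $\{\ell_i=0\}$ is transverse to $M_i$, and
$\dim(\Sigma\cap M_{i+1})\leq d-i-1$.
\item[(b$_i$)] The conclusion of Theorem~\ref{thm:key} holds for $M_i'$, $f$ and
$g=\ell_i$.
\item[(c$_i$)] The conclusion of Lemma~\ref{lem:linear} holds for $\ell_i$ and
each connected component of $\Crit(f,V)\cap H_i\cap\R^n$.
\end{itemize}
Suppose that $\ell_1,\dots,\ell_{i-1}$ satisfy the conditions of index less than
$i$. Then $M_i$ is empty or is a smooth real variety of dimension $d-i+1$, and
almost all $\ell_i$ satisfy the three conditions of index $i$. For (a$_i$) this
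follows from Bertini's theorem, because the linear forms have no common zero on
$M$.

\begin{proposition}\label{prop:meet}
Assume these conditions for $1\leq i\leq d$. Let $Z$ be a connected component of
$\Crit(f,V)\cap\R^n$ that avoids $\Sing(V)$ and is not a connected component of
$V\cap\R^n$. Then $Z$ meets some $\sP_i$.
\end{proposition}

\begin{proof}
The set $Z$ lies in a single irreducible component of $V\setminus\Sing(V)$. If
$f$ were constant on that component, $\Crit(f,V)$ and $V$ would coincide near
$Z$, and $Z$ would be open and closed in $V\cap\R^n$. This is excluded, so
$Z\subset\Sigma\cup\{0\}$.

\emph{Case 1: $0\in Z$.} The set $\sC_d=V\cap H_d$ has dimension at least $1$ at
the origin and coincides with $M_d\cup\{0\}$ near it. Since $\Sigma\cap M_d$ is
finite, the origin is a limit of points of $\sC_d\setminus\Crit(f,V)$. Hence it
belongs to $\sP_d$.

\emph{Case 2: $Z\subset\Sigma$.} By (a$_d$), $Z\cap H_{d+1}$ is empty. Let
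$i\leq d$ be the largest index for which $Z\cap H_i$ is not empty, and let $Z'$
be a connected component of $Z\cap H_i$. It is also a connected component of
$\Crit(f,V)\cap H_i\cap\R^n$. The form $\ell_i$ does not vanish on $Z'$, so it is
bounded on one side there. By (c$_i$) it reaches an extremum at a point
$x\in Z'$. This point is a local extremum of $\ell_i$ on
$\Sigma\cap M_i\cap\R^n$.

Suppose that $x\notin\sP_i$. Then $x$ has an open neighbourhood $U$ in $\C^n$
such that $\sC_i\cap U\subset\Crit(f,V)$. By transversality,
$d\ell_1,\dots,d\ell_{i-1}$ are independent on $T_yM$ at each $y\in M_i$, and
their common kernel is $T_yM_i$. So \eqref{eq:C} gives a disjoint union
\[\sC_i\cap M=\Sigma(f,M_i)\sqcup\Gamma(f,\ell_i,M_i).\]
We also have $\Crit(f,V)\cap M_i=\Sigma\cap M_i\subset\Sigma(f,M_i)$. It follows
that
\begin{equation}\label{eq:local}
\Sigma(f,M_i)\cap U=\Sigma\cap M_i\cap U
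\qquad\text{and}\qquad
\Gamma(f,\ell_i,M_i)\cap U=\varnothing.
\end{equation}
Since $\dim(\Sigma\cap M_i)\leq d-i<\dim M_i$, the first equality shows that
$x\in M_i'$. It also shows that $x$ is a local extremum of $\ell_i$ on
$\Sigma(f,M_i')\cap\R^n$. By Lemma~\ref{lem:even} and (b$_i$), $x$ lies in the
closure of $\Gamma(f,\ell_i,M_i')$. This contradicts the second equality in
\eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $N$ be the set of $\A\in\GL_n(\R)$ for which the conclusion fails. The
components of $\Crit(f,V)\cap\R^n$ are finitely many fixed semi-algebraic sets.
Identifying $\C^n$ with $\R^{2n}$ and using Euclidean closures, we see that the
$\sP_i$ form semi-algebraic families parametrized by $\A$. Hence $N$ is
semi-algebraic. By Propositions~\ref{prop:finite} and~\ref{prop:meet}, and by
Fubini's theorem applied to the rows of $\A^{-1}$, it has measure zero. It is
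therefore contained in the zero set of a non-zero polynomial. We take for
$\mathscr O$ the complement of this zero set in $\GL_n(\C)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:key}}\label{sec:key}

In this section $M$, $f$ and $\cG$ are as in Theorem~\ref{thm:key}. We write
$m=\dim M$ and $\Sigma=\Sigma(f,M)$, so that $\dim\Sigma\leq m-1$. The relative
conormal space of $f$ is
\[\Lambda=\overline{\{(y,\lambda\,df(y))\mid y\in M\setminus\Sigma,\
\lambda\in\C\}}\subset T^*M.\]
We first show that if $dg(x)$ lies outside $\Lambda$, then the nearby levels of
$g$ on $\Sigma$ have Euler characteristic $1$. Complex conjugation then shows
that this cannot happen at an even point. A dimension count concludes.

\subsection{Vanishing cycles}

Fix $x\in\Sigma$ and subtract a constant from $f$ so that $f(x)=0$. Let $U$ be a
small open neighbourhood of $x$ in $M$ such that $f$ vanishes on $\Sigma\cap U$.
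Let $\Phi$ be the complex of vanishing cycles of $f$ with coefficients in $\C$,
extended by zero to $U$, and let $h\colon\Phi\to\Phi$ be its monodromy. We use
four known facts. None of them requires the critical points to be isolated or
$f$ to be reduced.

\begin{itemize}
\item[(V1)] The complex $\Phi$ is bounded and constructible, and a shift of it
is perverse. At $y\in f^{-1}(0)$, the cohomology of the stalk $\Phi_y$ is the
reduced cohomology of the Milnor fibre of $f$ at $y$, and $h$ acts on it as the
Milnor monodromy \cite[Sections 4.2 and 5.2]{Di04}.

\item[(V2)] If $f(y)=0$ and $df(y)=0$, the Lefschetz number of the monodromy on
the unreduced cohomology of the Milnor fibre at $y$ is $0$. This is A'Campo's
theorem \cite{AC73}; see also \cite{AC75}.

\item[(V3)] The micro-support of $\Phi$ is contained in $\Lambda$. Indeed, the
characteristic cycle of $\Phi$ is supported in the cone over the blow-up of the
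Jacobian ideal of $f$, and this cone is $\Lambda$; see
\cite[Remark 2.1 and Theorem 2.3]{PP01}, which builds on \cite{BMM94,LM83}. For
a perverse sheaf, the micro-support is the support of the characteristic cycle.

\item[(V4)] If $g$ is holomorphic near $x$ and $(x,dg(x))$ is not in the
micro-support of $\Phi$, then the vanishing cycles of $\Phi$ along $g-g(x)$ are
zero at $x$ \cite[Section 8.6]{KS90}. In other words, for $0<|t|\ll r\ll1$, both
restriction maps
\[\Phi_x\longleftarrow R\Gamma\bigl(M\cap B_r(x),\Phi\bigr)\longrightarrow
R\Gamma\bigl(M\cap B_r(x)\cap g^{-1}(g(x)+t),\Phi\bigr)\]
are isomorphisms.
\end{itemize}

For a generic linear form $g$, the following proposition is essentially a
special case of Massey's results in \cite{Ma06}. We prove it in the form we
need.

\begin{proposition}\label{prop:chi}
If $x\in\Sigma$ and $(x,dg(x))\notin\Lambda$, then for $0<|t|\ll r\ll1$,
\[\chi\bigl(\Sigma\cap B_r(x)\cap g^{-1}(g(x)+t)\bigr)=1.\]
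\end{proposition}

\begin{proof}
For a complex $C$ with finite-dimensional cohomology on which $h$ acts, put
$\tau(C)=\sum_j(-1)^j\operatorname{tr}(h\mid H^j(C))$. If $y\in U\setminus\Sigma$,
then either $f(y)\neq0$ or the Milnor fibre at $y$ is contractible, so
$\Phi_y=0$. If $y\in U\cap\Sigma$, then (V2) applies, and passing to reduced
cohomology lowers the Lefschetz number by $1$. Thus
\begin{equation}\label{eq:trace}
\tau(\Phi_y)=
\begin{cases}-1&\text{if }y\in U\cap\Sigma,\\
0&\text{if }y\in U\setminus\Sigma.\end{cases}
\end{equation}

Let $K=M\cap B_r(x)\cap g^{-1}(g(x)+t)$, a compact semi-algebraic subset of $U$.
Choose a finite triangulation of $K$ in which $K\cap\Sigma$ is a subcomplex and
the cohomology sheaves of $\Phi$ are constant on each open simplex. For an open
simplex $\sigma$ and a point $y_\sigma\in\sigma$, there is an isomorphism
$R\Gamma_c(\sigma,\Phi)\simeq\Phi_{y_\sigma}[-\dim\sigma]$ that commutes with
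$h$. Traces are additive in the long exact sequences given by the skeleta, so
\[\tau\bigl(R\Gamma(K,\Phi)\bigr)
=\sum_\sigma(-1)^{\dim\sigma}\tau(\Phi_{y_\sigma})=-\chi(K\cap\Sigma).\]
By (V3) and (V4), restriction maps identify $R\Gamma(K,\Phi)$ with $\Phi_x$.
These maps commute with $h$. Hence the left-hand side equals
$\tau(\Phi_x)=-1$.
\end{proof}

\subsection{Complex conjugation}

\begin{proposition}\label{prop:parity}
Let $g\in\R[\X]$ and let $x$ be an even point of $g$ on $\Sigma\cap\R^n$. Then
$(x,dg(x))\in\Lambda$.
\end{proposition}

\begin{proof}
Take the sign given by Definition~\ref{def:even}, and for $0<\delta\ll r\ll1$ put
\[W=\Sigma\cap B_r(x)\cap g^{-1}(g(x)\pm\delta).\]
This compact semi-algebraic set is stable under conjugation. Let $W^+$ be the
set of non-real points of $W$ whose first non-real coordinate has positive
imaginary part. Then $W$ is the disjoint union of $W\cap\R^n$, of $W^+$, and of
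the conjugate of $W^+$. Therefore
\[\chi(W)=\chi(W\cap\R^n)+2\chi(W^+)\]
is even. In particular $\chi(W)\neq1$, and Proposition~\ref{prop:chi} gives the
result.
\end{proof}

\subsection{End of the proof}

Over $M\setminus\Sigma$, the set $\Lambda$ is a line subbundle of the cotangent
bundle, and this part is dense in $\Lambda$. So $\Lambda$ has pure dimension
$m+1$, and the part $\Lambda_\Sigma$ lying over $\Sigma$ has dimension at most
$m$.

Let $q=\dim\cG$. Since $\cG$ is spanning, every fibre of the map
\[M\times\cG_\C\longrightarrow T^*M,\qquad(y,g)\longmapsto(y,dg(y))\]
has dimension $q-m$. The preimage of $\Lambda_\Sigma$ thus has dimension at most
$q$, and the preimage of the zero section over $\Sigma$ has dimension at most
$q-1$. Projecting them to $\cG_\C$, we see that for almost all $g\in\cG$ the
differential $dg$ does not vanish on $\Sigma$, and the set
\[Y=\{y\in M\mid(y,dg(y))\in\Lambda\}\]
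meets $\Sigma$ in finitely many points.

Fix such a $g$ and an even point $x$. By Proposition~\ref{prop:parity},
$x\in Y$. The set $Y$ is isomorphic to the intersection of $\Lambda$ with the
graph of $dg$ in the smooth variety $T^*M$. Its dimension at $x$ is therefore at
least $(m+1)+m-2m=1$. As $Y\cap\Sigma$ is finite, $x$ lies in the closure of
$Y\setminus\Sigma=\Gamma(f,g,M)$. This proves Theorem~\ref{thm:key}.\qed

\section{Degree bounds}\label{sec:bounds}

\subsection{Number of connected components}

Let $Z\subset\R^n$ be a non-empty connected semi-algebraic set. If $Z$ is a
$C^\infty$ submanifold without boundary, let $w(Z)$ be the sum of its Betti
numbers over a fixed field. Otherwise let $w(Z)=1$. In both cases $w(Z)\geq1$.

\begin{proposition}\label{prop:count}
Let $M$ be a smooth real variety, let $f\in\R[\X]$ be arbitrary, and let $\cG$
be spanning on $M$. Let $Z_1,\dots,Z_k$ be connected components of
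$\Sigma(f,M)\cap\R^n$ on each of which every element of $\cG$ is proper and
bounded below. Then there is $g\in\cG$ such that each $Z_j$ contains $w(Z_j)$
distinct points $x$ with the following property. For all large integers $\nu$,
any given neighbourhood of $x$ in $M$ contains a nondegenerate complex critical
point of $f+g/\nu$ on $M$.
\end{proposition}

\begin{proof}
Let $M'$ be the union of the irreducible components of $M$ on which $f$ is not
constant. Almost all $g\in\cG$ satisfy the following conditions.
\begin{enumerate}
\item The conclusion of Theorem~\ref{thm:key} holds on $M'$.
\item The restriction of $g$ to each $Z_j$ that is a submanifold is a Morse
function.
\item For every integer $\nu\geq1$, all the critical points of $f+g/\nu$ on $M$
are nondegenerate.
\end{enumerate}
The last two follow from parametric transversality. For the second, the
spanning property at a real point $x\in Z_j$ implies that $\cG\to T_x^*Z_j$ is
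onto. For the third, the map $(y,g)\mapsto(y,df(y)+dg(y)/\nu)$ is a submersion
from $M\times\cG_\C$ to $T^*M$. So each $\nu$ only excludes a proper Zariski
closed subset of $\cG_\C$.

Fix such a $g$. If $Z_j$ is a submanifold, the Morse inequalities provide
$w(Z_j)$ critical points of $g_{|Z_j}$. Otherwise we take one minimizer of $g$
on $Z_j$. Let $x$ be any of these points. It is even by Lemma~\ref{lem:even}. By
the third condition, it suffices to find a critical point of $f+g/\nu$ near $x$.

If $x\notin M'$, then $Z_j$ coincides near $x$ with the manifold $M\cap\R^n$,
whose complexified tangent space at $x$ is $T_xM$. So $dg(x)=df(x)=0$, and $x$
itself is a critical point of $f+g/\nu$.

If $x\in M'$, then $dg(x)\neq0$ and $x\in\overline{\Gamma(f,g,M')}$. The curve
selection lemma gives a holomorphic arc $\gamma$ with $\gamma(0)=x$ and
$\gamma(u)\in\Gamma(f,g,M')$ for $u\neq0$. For small $u$ we can write
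\[df(\gamma(u))+e(u)\,dg(\gamma(u))=0,\]
where $e$ is holomorphic and vanishes only at $u=0$. By the open mapping theorem
there are $u_\nu\to0$ with $e(u_\nu)=1/\nu$ for large $\nu$. Then
$\gamma(u_\nu)$ is a critical point of $f+g/\nu$, and it tends to $x$.
\end{proof}

\begin{theorem}\label{thm:bezout}
Let $0\leq s<n$, and let $f,f_1,\dots,f_s\in\R[\X]$ have degrees bounded by the
positive integers $D,D_1,\dots,D_s$. Assume that the Jacobian matrix of $\F$ has
rank $s$ at every point of $V\cap\R^n$, and let $S$ be the set of critical
points of $f$ on the manifold $V\cap\R^n$. If $D\geq2$, or if $S$ is compact,
then
\[b_0(S)\leq\sum_Zw(Z)\leq\Delta,\]
where $Z$ runs over the connected components of $S$ and $\Delta$ is given by
\eqref{eq:Delta}. For $s=0$ we have $\Delta=(D-1)^n$.
\end{theorem}

\begin{proof}
Let $M$ be the set of points of $V$ at which the Jacobian matrix has rank $s$.
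We may assume that it is not empty. It is a smooth real variety, and
$S=\Sigma(f,M)\cap\R^n$ is closed in $\R^n$.

A polynomial $p$ of degree at most $D$ has at most $\Delta$ nondegenerate
critical points on $M$. Indeed, each of them gives a simple solution of the
Lagrange system
\[\F=0,\qquad\nabla p+\textstyle\sum_j\lambda_j\nabla f_j=0.\]
Simple solutions persist under small changes of the coefficients of $p$ and
$\F$. For generic polynomials of degrees $D,D_1,\dots,D_s$, the system has
exactly $\Delta$ complex solutions \cite{NR09}; for $s=0$ this is B\'ezout's
theorem.

If $D\geq2$, let $\cG$ be the family of the polynomials
$X_1^2+\dots+X_n^2+\ell$. Otherwise $S$ is compact, and we let $\cG$ be the
space of linear forms. Proposition~\ref{prop:count} applies to all the
components of $S$. Taking disjoint neighbourhoods of the points it provides, we
find that $f+g/\nu$ has at least $\sum_Zw(Z)$ nondegenerate critical points for
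large $\nu$. This polynomial has degree at most $D$.
\end{proof}

When $f+g/\nu$ stays in a structured family, the algebraic degree of that family
can be used instead. We give two instances. Recall that the Euclidean distance
degree of $V$ is the number of complex critical points of $\sum_j(X_j-u_j)^2$ on
$V\setminus\Sing(V)$ for generic $u$ \cite{DHOST16}.

\begin{corollary}\label{cor:ED}
Let $V$ be an equidimensional algebraic set of positive dimension, defined over
$\R$ and without real singular points. For every $u\in\R^n$, the sum of $w(Z)$
over the connected components $Z$ of the critical set of $x\mapsto\|x-u\|^2$ on
$V\cap\R^n$ is at most the Euclidean distance degree of $V$.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:count} to $V\setminus\Sing(V)$ and to the family of
the polynomials $X_1^2+\dots+X_n^2+\ell$. Up to a positive factor and an
additive constant, $f+g/\nu$ equals $\sum_j(X_j-u_j')^2$ for some $u'$. Its
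nondegenerate critical points persist when $u'$ is moved to a nearby generic
point.
\end{proof}

\begin{corollary}
Let $f$ be any real form of degree $D\geq3$ in $n\geq2$ variables. Its real
eigenvectors, that is, the points $[x]\in\mathbb P^{n-1}(\R)$ with
$\nabla f(x)\in\R x$, form at most $\frac{(D-1)^n-1}{D-2}$ connected components.
\end{corollary}

This is the number of complex eigenvectors of a generic form \cite{CS13}.

\begin{proof}
Let $M$ be the quadric $\sum_jX_j^2=1$, on which the forms of degree $D$ are
spanning. Suppose that there are $k$ components, and choose a component $Z_j$ of
$\Sigma(f,M)\cap\R^n$ above each of them. Proposition~\ref{prop:count} gives a
form $g$ and points $x_j\in Z_j$. The $2k$ points $\pm x_j$ are distinct, and
the set of nondegenerate critical points of the form $f+g/\nu$ is stable under
$y\mapsto-y$. So there are at least $2k$ of them for large $\nu$. As in the
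proof of Theorem~\ref{thm:bezout}, with $s=1$ and $D_1=2$, we get
$2k\leq\Delta=2\sum_{a=0}^{n-1}(D-1)^a$.
\end{proof}

\subsection{Size of the sample without constraints}

For $V=\C^n$ we write $\sP(f)$ for $\sP(f,\varnothing)$. We show that this set
itself obeys the B\'ezout bound, with a saving for each positive-dimensional
complex component of the critical locus. The degree computation is the usual one
for Vogel cycles and L\^e cycles \cite{Vo84,Ma95}. Its bearing on real points
comes from Theorem~\ref{thm:sample}.

\begin{theorem}\label{thm:size}
Let $f\in\R[\X]$ have degree $D\geq2$, and let $\Sigma=\Sigma(f,\C^n)$. After
almost any real affine change of coordinates,
\[b_0(\Sigma\cap\R^n)\leq\#\sP(f)\leq
(D-1)^n-\sum_Y\bigl((D-1)^{\dim Y}-1\bigr)\deg Y,\]
where $Y$ runs over the irreducible components of $\Sigma$. If $D\geq3$ and
$b_0(\Sigma\cap\R^n)=(D-1)^n$, then $\Sigma$ consists of $(D-1)^n$ real
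nondegenerate critical points.
\end{theorem}

\begin{proof}
The last two alternatives of Theorem~\ref{thm:sample} cannot occur here. Applying
that theorem with each choice of origin, and then Fubini's theorem, gives the
first inequality.

For $0\leq i\leq n$, let $G_i$ be the closure of
$\{\partial_{i+1}f=\dots=\partial_nf=0\}\setminus\Sigma$. Thus $G_n=\C^n$ and
$G_0=\varnothing$. At a point outside $\Sigma$, the vanishing of a directional
derivative is a non-trivial linear condition on the direction. Hence
$\dim G_i\leq i$ in generic coordinates. By Krull's theorem, $G_i$ is then empty
or of pure dimension $i$.

For $i\geq1$, the polynomial $\partial_if$ vanishes identically on no component
of $G_i$, since $\dim G_{i-1}<i$. We can therefore write
\[G_i\cap\{\partial_if=0\}=G_{i-1}\cup L_{i-1},\]
where $L_{i-1}$ is the union of the components contained in $\Sigma$. It is
empty or of pure dimension $i-1$. By induction,
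$G_i\cap\Sigma=L_0\cup\dots\cup L_{i-1}$. B\'ezout's inequality gives
\[\deg G_{i-1}+\deg L_{i-1}\leq(D-1)\deg G_i.\]
Multiplying by $(D-1)^{i-1}$ and summing over $i$, we obtain
\begin{equation}\label{eq:vogel}
\sum_{j=0}^{n-1}(D-1)^j\deg L_j\leq(D-1)^n.
\end{equation}

The set $\sP(f,\varnothing,i)$ lies in
$G_i\cap\Sigma\cap\{X_1=\dots=X_{i-1}=0\}$. Moving the origin only translates
the sets $L_j$. For a generic origin, the subspace $\{X_1=\dots=X_{i-1}=0\}$
misses $L_j$ for $j<i-1$ and meets $L_{i-1}$ in finitely many points, hence in
at most $\deg L_{i-1}$ points. With \eqref{eq:vogel}, this gives
\[\#\sP(f)\leq\sum_j\deg L_j\leq(D-1)^n-\sum_j\bigl((D-1)^j-1\bigr)\deg L_j.\]
Since $\Sigma=L_0\cup\dots\cup L_{n-1}$, each $j$-dimensional component of
$\Sigma$ is a component of $L_j$. This proves the second inequality.

If $D\geq3$ and $b_0(\Sigma\cap\R^n)=(D-1)^n$, the sum over $Y$ vanishes, so
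$\Sigma$ is finite. The multiplicities of its points add up to at most
$(D-1)^n$, and it has that many real points. So all its points are real and
simple.
\end{proof}

\begin{remark}
We do not know whether Theorem~\ref{thm:bezout} remains true when singular
components are also weighted by the sum of their Betti numbers. Our argument
only sees the parity of local Euler characteristics, which does not control
these numbers.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[sharpness]
Let $p$ be a univariate polynomial of degree $D$ whose derivative has $D-1$
distinct real roots. Then $p(X_1)+\dots+p(X_n)$ has exactly $(D-1)^n$ real
critical points. For a circle with $u$ at its centre, the whole circle is
critical and has weight $2$. This is its Euclidean distance degree, so
Corollary~\ref{cor:ED} can be an equality in a degenerate situation.
\end{example}

\begin{example}[a critical point that no real polar branch reaches]
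\label{ex:invisible}
Let $f=X_1(X_1^2+X_2^2)^2$. Then
\[\nabla f=(X_1^2+X_2^2)\,\bigl(5X_1^2+X_2^2,\ 4X_1X_2\bigr).\]
The complex critical locus is a pair of conjugate lines, and the origin is its
only real point. On $\R^2$ we have $|\partial_2f|\leq\partial_1f$. Let
$\ell=aX_1+bX_2$ with $|b|>|a|$, which is an open condition on $\ell$. For real
$\eps\neq0$ of either sign, $f+\eps\ell$ has no real critical point. The closure
of $\Gamma(f,\ell,\C^2)$ is the pair of non-real lines
$b(5X_1^2+X_2^2)=4aX_1X_2$. It contains the origin, as Theorem~\ref{thm:key}
predicts, but it has no other real point.
\end{example}

\begin{example}[systems that are not gradients]\label{ex:nongradient}
Let $p(t,y)=y^3+y^2-3t^2y+t^2$. Its quadratic part is positive definite, so the
origin is an isolated real zero. For $|t|\geq2$ we have $p(t,0)>0>p(t,1)$, so
$p(t,\cdot)$ has three distinct real roots. Consider the $n-1$ cubic equations
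\[p(X_n-2j,X_j)=0,\qquad1\leq j\leq n-1.\]
For each $j$ there are $3^{n-2}$ real solutions with $X_n=2j$ and $X_j=0$, and
they are isolated among the real solutions. This gives $(n-1)3^{n-2}$ isolated
points, which exceeds $3^n$ for $n\geq11$. Taking $k$ copies of the system for
$n=11$ in disjoint sets of variables, we exceed the B\'ezout number $3^{11k}$ by
the factor $(10/9)^k$. By Theorem~\ref{thm:bezout}, the partial derivatives of a
quartic never behave in this way.
\end{example}

\begin{example}[singular points must be added]
Let $V\subset\C^4$ be the union of a real affine plane and of two conjugate
affine planes, any two of which meet only at one and the same real point
$x\neq0$. Let $f$ be a real linear form that is not constant on any of the three
planes. Then $\Crit(f,V)=\{x\}$, and this is not a component of $V\cap\R^4$. For
generic $\A$, in the notation of Section~\ref{sec:correct}, we have
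$\sC_1=\{x\}$ and $x\notin\sC_2$. So $\sP_1$ and $\sP_2$ are empty, and the
second alternative of Theorem~\ref{thm:sample} cannot be dropped.
\end{example}

\end{document}
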